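# How Many Model Pairs Does Prediction-Powered LLM Ranking Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaderboards that stay valid when the Bradley–Terry model fails average over all pairs of $K$ models. The PP-Rank method of Sargent, Sun, Zhang and Liu therefore samples every pair persistently and tunes one LLM-judge weight per pair. We determine how much of this is needed when $K$ is large. Suppose each rater is transitive on each prompt, with arbitrary variation across raters and prompts. With $T$ human votes on at most $M$ distinct pairs, the minimax root mean squared error of the net win rates is

$$\sigma\sqrt{K/(2T)}+\widetilde\Theta(K/M)$$

over a range of budgets that includes the transition between the two terms. Here $\sigma^2$ is the vote variance left by oracle judge weights, and the leading constant is exact. The lower bound covers every adaptive policy and estimator. Thus about $\sqrt{KT}$ pairs are necessary and sufficient for full efficiency, and nearly all pairs are needed once $T\gg K^3$. Our estimator is unbiased for every feedback law. Under transitivity it learns the $\binom K2$ weights of an arbitrary judge as soon as $T/K\to\infty$. For simultaneous accuracy $\epsilon$, an adaptive policy with finite-sample coverage uses $O(K\log K/\epsilon)$ pairs, which is optimal up to the logarithm. Choosing the pairs in advance requires $\Omega(\min\{K/\epsilon^2,K^2\})$.

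## 1 Introduction

Human votes on pairs of responses are the main evidence behind LLM leaderboards, and the number of pairs grows much faster than the number of models. A leaderboard with 300 models has 44,850 pairs, so a category with 100,000 votes has about two votes per pair. Under a Bradley–Terry model, any connected comparison graph would identify the scores. Preferences vary across prompts and raters, however, and their average need not follow that model.

Sargent et al. (2026) address this with PP-Rank, which gives every pair equal weight in the target and uses an LLM judge to reduce variance. Their theory keeps $K$ fixed. It bounds every sampling probability away from zero and estimates a judge weight for each pair. Their Theorem 3 shows that a noisy pair whose sampling probability vanishes has no regular $\sqrt T$-rate estimator of its win probability.

These results leave two questions for a large leaderboard. How many pairs must be compared to estimate the *scores* as precisely as the asymptotic theory promises? Can the judge weights be learned when most pairs receive no vote?

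We answer both when misspecification comes from heterogeneity, as it does in the synthetic experiment of Sargent et al. Each rater ranks the responses to a prompt consistently, but the ranking may depend arbitrarily on the rater and the prompt. We assume no smoothness, no low rank and no model for the judge. Write $L=2T/K$ for the votes per model and $d=2M/K$ for the opponents per model.

Our contributions are as follows.

1. **Method.** We construct an unbiased estimator with error $\sigma/\sqrt L+O(\sqrt{\log(2d)}/d)$. The logarithm disappears for bounded Bradley–Terry mixtures. Without transitivity, the error is at least of order $1/\sqrt d$.

2. **Theory.** We prove the lower bound $\sigma/\sqrt L+\Omega(1/d)$ for all adaptive policies. Efficiency therefore begins at $M\approx\sqrt{KT}$, and exploring every pair is unnecessary until $T$ is about $K^3$.

3. **Ranking.** We give rank confidence sets with finite-sample coverage. For simultaneous accuracy $\epsilon$, adaptive collection reduces the opponents needed per model from $1/\epsilon^2$ to $1/\epsilon$, up to a logarithm.

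## 2 Related Work

Our results draw on ranking, prediction-powered inference and the sampling of matrix entries.

### 2.1 Ranking from Sparse Comparisons

Shah and Wainwright (2018) and Heckel et al. (2019) determine how many votes are needed to rank by win rate. The latter show that parametric assumptions save little when win probabilities are bounded away from zero and one. Pananjady et al. (2020) study sparse graphs when the population is stochastically transitive, whereas our populations may have majority cycles.

For LLMs, Frauen et al. (2026) derive efficient nonparametric score estimators, and Li et al. (2026) study efficiency under low rank. Aiyer and Shao (2026) count the repetitions needed to recover average utility from heterogeneous users.

The closest work on the number of pairs is a preprint on sparse tournaments (arXiv:2612.48333). Over classes defined by second moments, it finds that root mean squared error $\epsilon$ requires order $\min\{K^2,K/\epsilon^2\}$ entries, even adaptively. We show that transitive raters lower this to about $K/\epsilon$, and we determine how this cost combines with vote noise.

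### 2.2 Prediction-Powered Inference

Prediction-powered inference (Angelopoulos et al., 2023a,b) corrects predictions with labels, in the manner of Robins et al. (1994). Fisch et al. (2026) and Tolochinsky et al. (2026) use completed model-by-prompt matrices as control variates. We apply the same principle to the model-by-model matrix. We also learn the judge weights of unseen pairs and prove that the resulting error is minimax up to a logarithm in its second term.

### 2.3 Adaptive Sampling of Matrix Entries

Our learner is the exponentiated gradient method of Kivinen and Warmuth (1997), run in parallel over prompts. Hazan et al. (2012) and Christiano (2014) give related online matrix predictors. Foygel and Srebro (2011) give related completion rates under a max-norm constraint.

Approximating first and then sampling the residual is a classical Monte Carlo device. An improvement from $1/\epsilon^2$ to $1/\epsilon$ is known for spectral approximation of positive semidefinite matrices (Musco and Musco, 2017; Bhattacharjee et al., 2023). Heinrich (2023) showed that adaptivity can give polynomial gains for row means on $L_p$ balls. Our Theorems 2 and 4 exhibit this phenomenon for preference data.

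## 3 Problem Setting

Let $\mathcal A=\{(i,j):1\le i<j\le K\}$. Each round $t$ has three steps.

1. A prompt $X_t\sim P_X$ arrives.
2. The platform chooses $A_t\in\mathcal A$ using $X_t$, the history and its own randomization.
3. It observes a vote $Y_t=Y_t(A_t)\in[-1,1]$. We code a win for $i$ over $j$ as $1$, a loss as $-1$ and a tie as $0$.

Prompts and potential votes are i.i.d. across rounds, and $Y(j,i)=-Y(i,j)$. The platform knows a bounded judge $(f_a)_{a\in\mathcal A}$ and the distribution $P_X$. This is the limit of unlimited unlabeled prompts, which is the case $r=0$ of Sargent et al. It holds exactly when prompts are drawn from a finite, fully judged pool.

Define the margins and net win rates by

$$Z_a(x)=\mathbb E[Y(a)\mid X=x],\qquad \mu_a=\mathbb E Z_a(X),\qquad s_i=\frac1{K-1}\sum_{j\ne i}\mu_{ij}.$$

The Bradley–Terry target $\beta^\star$ of PP-Rank solves $\sum_{j=1}^K\tanh\{(\beta_i^\star-\beta_j^\star)/2\}=(K-1)s_i$. The map $u\mapsto\sum_j\tanh\{(u-\beta_j^\star)/2\}$ is strictly increasing. Hence $s$ and $\beta^\star$ induce the same ranks.

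A procedure has budget $(T,M)$ if it uses at most $T$ votes on at most $M$ distinct pairs. Its error is $\mathrm{MSE}=K^{-1}\mathbb E\|\hat s-s\|_2^2$.

Let $\phi_a$ be $f_a$ standardized to mean zero and variance one, with $\phi_a=0$ if $f_a$ is constant. The oracle weights and residual variances are

$$\lambda_a=\mathbb E[Y(a)\phi_a(X)],\qquad \sigma_a^2=\operatorname{Var}\{Y(a)-\lambda_a\phi_a(X)\},\qquad \bar\sigma^2=\operatorname{avg}_a\sigma_a^2,$$

where $\operatorname{avg}_a$ averages over $\mathcal A$.

Our benchmark is $\bar\sigma^2/L$. Under uniform sampling, no choice of weights gives PP-Rank a smaller asymptotic MSE for $s$. Indeed, use the estimating function $(Y-s_i)e_i-(Y+s_j)e_j$ in Theorem 1 of Sargent et al. Then $J=-(K-1)I$, and the within-pair variance alone gives $\operatorname{tr}V\ge2|\mathcal A|^2\bar\sigma^2$.

## 4 Prediction-Powered Ranking from Few Pairs

### 4.1 Estimator

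The estimator uses an online learner with three inputs: a finite dictionary $\mathcal D\subset[-R,R]^{\mathcal A}$, features $\chi_a$ with $\mathbb E\chi_a(X)^2\le1$, and a step size $\eta\in(0,1/2]$. The learner keeps a vector $G_m(x)\in\mathbb R^{\mathcal A}$ for every prompt, starting from $G_1=0$. At step $m$ it predicts

$$\hat w_{m,a}=\int\chi_a(x)\,\frac{\sum_{D\in\mathcal D}D_a\,e^{\langle G_m(x),D\rangle}}{\sum_{D\in\mathcal D}e^{\langle G_m(x),D\rangle}}\,dP_X(x),\qquad a\in\mathcal A.$$

It then receives a pair $A_m$ and a response $y_m$, and updates that coordinate only:

$$\Delta_m=y_m-\hat w_{m,A_m},\qquad G_{m+1,A_m}(x)=G_{m,A_m}(x)+\eta R^{-2}\Delta_m\chi_{A_m}(x).$$

Suppose $n=T/M$ is an integer, and collect $M$ blocks of $n$ votes. Block $m$ uses a single pair $A_m$, drawn uniformly and independently. Run two learners, with bars denoting block averages.

- The *weight learner* has $\chi_a=\phi_a$ and response $\overline{Y\phi_{A_m}(X)}$. Call its predictions $\hat\lambda_{m,a}$.
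- The *margin learner* has $\chi_a=1$ and response $\overline{Y-\hat\lambda_{m,A_m}\phi_{A_m}(X)}$. Call its predictions $\hat\mu_{m,a}$ and its residuals $\Delta_m$.

With $v_{(i,j)}=e_i-e_j$, the estimator is

$$\hat s=\frac1M\sum_{m=1}^M\Big\{\frac1{K-1}\sum_{a}\hat\mu_{m,a}v_a+\frac K2\,\Delta_m v_{A_m}\Big\}.\tag{1}$$

The first term imputes the whole tournament, and the second removes its bias. All $M$ pairs can be drawn at the outset. Every other pair then has sampling probability zero throughout.

### 4.2 Assumptions

The following assumptions affect precision and cost. Unbiasedness and coverage hold without them.

**Assumption 1 (Transitive raters).** There is a random $U\in\mathbb R^K$, jointly distributed with $X$, such that $Z_{ij}(x)=\mathbb E[\operatorname{sign}(U_i-U_j)\mid X=x]$.

**Assumption 2 (Bounded Bradley–Terry mixture).** There is a random $U\in[-B,B]^K$ such that $Z_{ij}(x)=\mathbb E[\tanh\{(U_i-U_j)/2\}\mid X=x]$.

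Adding Gumbel noise to the utilities shows that every contextual Bradley–Terry mixture satisfies Assumption 1. The corresponding dictionaries are

$$\mathcal D_J=\{(\operatorname{sign}(z_i-z_j))_{i<j}:z\in[J]^K\},\qquad \mathcal D^B=\Big\{\tfrac{\sinh B}{2}(x_iy_j-x_jy_i)_{i<j}:x,y\in\{\pm1\}^K\Big\}.$$

Under Assumption 1, use $\mathcal D_{\lceil4d\rceil}$ with $R=1$ and $h=\log\lceil4d\rceil$. Under Assumption 2, use $\mathcal D^B$ with $R=\sinh B$ and $h=\max\{1,R^2\log4\}$. In both cases $R^2\log|\mathcal D|\le hK$. Set $\eta=\min\{1/2,\sqrt{hn/d}\}$.

### 4.3 Estimation Theory

**Theorem 1 (Oracle precision from few pairs).** Let $d\ge1$. The estimator (1) is unbiased for every feedback law and judge. Under either assumption,

$$\mathrm{MSE}\le\frac{\bar\sigma^2}{L}+54\Big(\frac{\sqrt h}{d\sqrt L}+\frac h{d^2}\Big),$$

and the learned weights satisfy

$$\frac1M\sum_m\mathbb E\operatorname{avg}_a(\hat\lambda_{m,a}-\lambda_a)^2\le18\Big(\sqrt{\frac hL}+\frac hd\Big).$$

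Taking $M=T$ gives $\mathrm{MSE}\le\{\bar\sigma^2+O(\sqrt{\log L/L})\}/L$. The full benefit of pair-specific weights is thus available once $T/K\to\infty$, even though the judge's reliability may vary arbitrarily across pairs. The reason is that $\lambda_a=\mathbb E[\phi_a(X)Z_a(X)]$, where $\phi_a$ is known and each $Z(x)$ is an average of rankings. The proof bounds the learner's regret on each prompt and then integrates, so the size of the prompt space never enters. It is given in Appendix S2.

**Remark 1 (Computation).** The dictionaries are exponentially large. For a finite prompt pool, the log-determinant potential of Christiano (2014) replaces the sums by convex programs of polynomial size. Theorem 1 then holds with $h=O(\log^2(2d))$ under Assumption 1 and constant $h$ under Assumption 2. See Appendix S1.

### 4.4 Simultaneous Inference

Rank confidence sets require accuracy for every model. We obtain it by giving more opponents to models whose results are hard to predict.

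Fix $\epsilon,\alpha\in(0,1)$ and predictors $g_a(x)\in[-1,1]$, such as a weighted judge. Choose $v>0$ with $v\ge\max_a\operatorname{Var}\{Y(a)-g_a(X)\}$. The choice $g=0$, $v=1$ is always allowed. Put $n=\lceil v/\epsilon\rceil$ and $\ell=\log(4K/\alpha)$.

Run a single margin learner throughout, with $\mathcal D_K$ and $\eta=1/2$. For $i=1,\dots,K$ in turn, repeat the following steps, with signs oriented toward $i$.

1. Draw a uniform opponent $j$ and collect $n$ votes. Give the learner the response $\overline{Y-g_{ij}(X)}+\mathbb Eg_{ij}(X)$.
2. Record its residual $\Delta$ and the value $\zeta=(K-1)^{-1}\sum_{l\ne i}\hat\mu_{il}+\Delta$, using the predictions made before this block.
3. Let $m_i$ count the blocks for model $i$, and let $V_i$ sum their squared residuals. Stop if $\ell/\tau+\tau V_i\le\epsilon m_i$ for some $\tau\in\{1/8,\epsilon/32\}$.

Let $\hat s_i$ be the average of the values $\zeta$ recorded for model $i$.

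**Theorem 2 (Simultaneous accuracy).** For every feedback law and every block size $n$, the procedure terminates and $\mathbb P(\|\hat s-s\|_\infty\le\epsilon)\ge1-\alpha$. Under Assumption 1, with $n=\lceil v/\epsilon\rceil$, the numbers of pairs and votes satisfy

$$\mathbb EM\le\frac{14K\ell}{\epsilon},\qquad \mathbb ET\le14K\ell\Big(\frac v{\epsilon^2}+\frac1\epsilon\Big).$$

Certify that $i$ beats $j$ when $\hat s_i-\hat s_j>2\epsilon$. With probability at least $1-\alpha$, every certified ordering is correct and every gap above $4\epsilon$ is certified. The rank sets and top-$k$ statements that Sargent et al. derive from pairwise orderings then hold simultaneously, in finite samples. The proof is in Appendix S3.

## 5 Sampling Requirements

Let $\mathfrak R_\sigma$ be the minimax value of $\sqrt{\mathrm{MSE}}$ at budget $(T,M)$, over all prompt distributions, judges and feedback laws satisfying Assumption 1 and $\bar\sigma\le\sigma$. Let $\mathfrak R^B$ be the minimax value under Assumption 2, with no restriction on $\bar\sigma$. Policies may use the current prompt, need not converge and need not explore.

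**Theorem 3 (Cost of unsampled pairs).** Fix $\sigma\in(0,1]$ and $\delta,B>0$. There is $c>0$, depending only on these, such that the following hold for all large $K$.

(i) If $L\ge K^\delta$ and $1\le d\le\min\{K/9,L^{2/3}\}$, then

$$\mathfrak R_\sigma\ge\frac\sigma{\sqrt L}+\frac cd.$$

(ii) If $L\ge K^\delta$, then $\mathfrak R_\sigma\ge(1-o(1))\sigma/\sqrt L$ for every $M$.

(iii) If $M=(1-\varphi)\binom K2$ with $\varphi\in[0,1]$, then $\mathfrak R_\sigma\ge c\sqrt\varphi/K$ for every $T$.

The same bounds hold for $\mathfrak R^B$ with $\sigma=1$.

Part (i) adds the two errors before squaring. This is stronger than adding their variances, and the main difficulty is the cross term $1/(d\sqrt L)$. The proof raises one model's score and partly conceals the change by altering how its sampled opponents interact with it. Nearly orthogonal codewords keep these alterations from showing in other comparisons. The perturbation is chosen after the data are seen, which handles adaptive policies. Appendix S5 gives the details.

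**Corollary 1 (Minimax error and efficiency threshold).** In the range of Theorem 3(i),

$$\frac\sigma{\sqrt L}+\frac cd\le\mathfrak R_\sigma\le\frac\sigma{\sqrt L}+\frac{C\sqrt{\log(2d)}}d,\qquad \mathfrak R^B=\frac1{\sqrt L}+\Theta\Big(\frac1d\Big).$$

Suppose $K\to\infty$ and $K^{1+\delta}\le T=o(K^3)$. Then $\sqrt L\,\mathfrak R^B\to1$ if and only if $M/\sqrt{KT}\to\infty$. The same condition is necessary for $\sqrt L\,\mathfrak R_\sigma\to\sigma$, and $M/\sqrt{KT\log K}\to\infty$ is sufficient.

When $T\gg K^3$, part (iii) shows that a rate-optimal procedure can omit only a fraction $O(K^3/T)$ of the pairs. This is the regime that the fixed-$K$ theory of Sargent et al. describes.

The gain depends on transitivity. The next statement is a version of the known $K/\epsilon^2$ bound discussed in Section 2.1.

**Proposition 1 (Unrestricted preferences).** Over all feedback laws with $\bar\sigma=0$, the minimax value of $\sqrt{\mathrm{MSE}}$ is at least $(4d+16\pi^2)^{-1/2}-(K-1)^{-1/2}$ for every $T$.

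Theorem 1 chooses its pairs in advance. For simultaneous accuracy, doing so is costly.

**Theorem 4 (Necessity of adaptive pair selection).** There are absolute constants $c,\epsilon_0>0$ such that the following holds for large $K$ and $\epsilon\le\epsilon_0$. Suppose a procedure uses at most $M$ pairs and any number of votes. Suppose also that $\mathbb P(\|\hat s-s\|_\infty\le\epsilon)\ge0.9$ for every law satisfying Assumption 2 with $B=1$. Then

$$M\ge c\min\{K/\epsilon,K^2\}.$$

If its pairs are chosen, possibly at random, before any vote is seen, then

$$M\ge c\min\{K/\epsilon^2,K^2\}.$$

By Markov's inequality, Theorem 2 with $\alpha=0.05$ meets this requirement under a fixed cap of $O(K\log K/\epsilon)$ pairs. At $\epsilon=K^{-1/2}$, adaptive selection needs $O(K^{3/2}\log K)$ pairs, while selection in advance needs a constant fraction of all pairs.

## 6 Discussion

When raters are individually transitive, a leaderboard can reach the oracle precision of PP-Rank by comparing about $\sqrt{KT}$ pairs, and no policy can do so with fewer. This does not contradict the necessity theorem of Sargent et al., which concerns the win probability of a single pair. It also does not by itself lower token costs, since each model is still run equally often on average.

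Some gaps remain. The bounds for general transitive raters differ by $\sqrt{\log(2d)}$ in the second term, and the simultaneous bounds differ by $\log K$. We match the second term only for $d\le L^{2/3}$, beyond which it is negligible relative to the first. The exact leading constant is for win rates with a known prompt distribution. We have not optimized the other constants or tested the procedures empirically.

## Appendix: Proofs

### S1 The Learner

**Lemma 1.** Under Assumption 1, there is a measurable $Z^*(x)\in\operatorname{conv}\mathcal D_J$ with $\operatorname{avg}_a\{Z_a(x)-Z_a^*(x)\}^2\le4/J$. For $J=K$ one can take $Z^*=Z$. Under Assumption 2, $Z(x)\in\operatorname{conv}\mathcal D^B$.

*Proof.* Put $z_i=1+\lfloor J\,\#\{l:U_l<U_i\}/K\rfloor$ and $Z_{ij}^*(x)=\mathbb E[\operatorname{sign}(z_i-z_j)\mid X=x]$. The signs given by $z$ and $U$ differ only on pairs with $U_i<U_j$ and $z_i=z_j$, and there they differ by one. For fixed $j$, consider such an $i$ with smallest $U_i$. The number of such indices is at most $\#\{l:U_i\le U_l<U_j\}<K/J$. So at most a fraction $4/J$ of pairs differ, and none differ if $J=K$. Jensen's inequality gives the claim.

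Under Assumption 2, put $t_i=\tanh(U_i/2)$ and $t=\tanh(B/2)$. Then

$$\tanh\frac{U_i-U_j}2=\frac{t_i-t_j}{1-t_it_j}=\sum_{l\ge0}\big(t_i^{l+1}t_j^l-t_j^{l+1}t_i^l\big).$$

Term $l$ equals $t^{2l+1}(x_iy_j-x_jy_i)$ for some $x,y\in[-1,1]^K$, and $\sum_lt^{2l+1}=(\sinh B)/2$. Round $x$ and $y$ independently to sign vectors with the same means, and average over $U$. ∎

**Lemma 2.** Let $Z^*(x)\in\operatorname{conv}\mathcal D$, $w_a^*=\mathbb E[\chi_a(X)Z_a^*(X)]$ and $H=R^2\log|\mathcal D|$. For every finite sequence $(A_m,y_m)$,

$$\sum_m\Delta_m^2\le(1+2\eta)\sum_m(y_m-w_{A_m}^*)^2+\frac{4H}\eta.$$

*Proof.* Let $\Phi(G)=\log\{|\mathcal D|^{-1}\sum_De^{\langle G,D\rangle}\}$. Then $\Phi(0)=0$, and

$$\Phi(G)\ge\langle G,Z^*(x)\rangle-H/R^2,\qquad \Phi(G+ue_a)\le\Phi(G)+u\,\partial_a\Phi(G)+u^2R^2/2.\tag{2}$$

The second inequality is Hoeffding's lemma. Apply it to each update of $G_m(x)$, sum over $m$, and compare with the first inequality. Since $\hat w_{m,a}=\int\chi_a\,\partial_a\Phi(G_m)\,dP_X$, integrating over $x$ gives

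$$\sum_m\Delta_m(w_{A_m}^*-\hat w_{m,A_m})\le\frac H\eta+\frac\eta2\sum_m\Delta_m^2.$$

With $\xi_m=y_m-w_{A_m}^*$, each term on the left equals $\Delta_m(\Delta_m-\xi_m)\ge(\Delta_m^2-\xi_m^2)/2$. Rearrange and use $(1-\eta)^{-1}\le1+2\eta\le2$. ∎

*Justification of Remark 1.* Replace $\Phi$ by

$$\Phi(G)=\max_W\Big\{R\sum_{i<j}G_{ij}W_{i,K+j}+4\log\det\frac{I+W}2\Big\},$$

where $W$ ranges over positive semidefinite $2K\times2K$ matrices with diagonal entries at most one. Hadamard's inequality gives $\Phi(0)=0$. Along a symmetric direction $E$, the second derivative of the last term is

$$-4\|(I+W)^{-1/2}E(I+W)^{-1/2}\|_F^2\le-\max_{l,m}E_{lm}^2.$$

This strong concavity gives the second inequality in (2). The first holds with $H=8KR^2\log2$ whenever $Z_{ij}^*=RW_{i,K+j}$ for a feasible $W$.

Elements of $\mathcal D^B$ have this form with $R=\sinh B$. Elements of $\mathcal D_J$ have it with $R=\lceil\log_2J\rceil$. To see this, split $\operatorname{sign}(z_i-z_j)$ by the first binary digit at which $z_i-1$ and $z_j-1$ differ. Each piece is an inner product of signed basis vectors. Convexity covers mixtures.

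### S2 Proof of Theorem 1

Put $\varepsilon=\sqrt{h/L}+h/d$. Since $L=nd$, the choice of $\eta$ gives

$$\frac{2\eta}n+\frac2d+\frac{8h}{\eta d}\le18\varepsilon.\tag{3}$$

Consider either learner. Given earlier blocks and $A_m=a$, its response has mean $w_a=\mathbb E[\chi_a(X)Z_a(X)]$. Let $\bar v$ be the expected conditional variance of the response, averaged over $m$. Lemma 1 and Cauchy–Schwarz give $\operatorname{avg}_a(w_a-w_a^*)^2\le1/d$. Since $A_m$ is uniform, Lemma 2 yields

$$\frac1M\sum_m\mathbb E\Delta_m^2\le(1+2\eta)\bar v+\frac2d+\frac{8h}{\eta d}.\tag{4}$$

For the weight learner, $\bar v\le1/n$. The left side of (4) is $\bar v+\mathcal E$, where $\mathcal E$ is the weight error in the theorem. Thus $\mathcal E\le18\varepsilon$ by (3).

For the margin learner, the conditional variance is $\{\sigma_a^2+(\hat\lambda_{m,a}-\lambda_a)^2\}/n$, so $\bar v=(\bar\sigma^2+\mathcal E)/n$. Using $\bar\sigma\le1$, (3) and (4) give

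$$\frac1M\sum_m\mathbb E\Delta_m^2\le\frac{\bar\sigma^2}n+2\mathcal E+18\varepsilon\le\frac{\bar\sigma^2}n+54\varepsilon.$$

Under any feedback law, the conditional mean of $(K/2)\Delta_mv_{A_m}$ given earlier blocks is $(K-1)^{-1}\sum_a(\mu_a-\hat\mu_{m,a})v_a$. Each summand in (1) therefore has conditional mean $s$. Orthogonality of martingale differences and $\|v_a\|_2^2=2$ give

$$\mathrm{MSE}\le\frac K{2M^2}\sum_m\mathbb E\Delta_m^2\le\frac1d\Big(\frac{\bar\sigma^2}n+54\varepsilon\Big).\qquad∎$$

### S3 Proof of Theorem 2

We have $|\Delta|\le4$, so $V_i\le16m_i$. The rule with $\tau=\epsilon/32$ stops by $m_i=\lceil64\ell/\epsilon^2\rceil$.

For coverage we use a standard empirical Bernstein argument (see Howard et al., 2021). In a block for model $i$, $\zeta-s_i=\Delta-\mathbb E[\Delta\mid\text{past}]$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$,

$$\mathbb E[e^{\pm\tau\Delta-\tau^2\Delta^2}\mid\text{past}]\le e^{\pm\tau\mathbb E[\Delta\mid\text{past}]}.$$

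So $\exp\{\pm\tau\sum(\zeta-s_i)-\tau^2V_i\}$ is a supermartingale. Apply Ville's inequality for all $K$ models, both signs and both values of $\tau$. With probability at least $1-4Ke^{-\ell}=1-\alpha$, the bound $|\sum(\zeta-s_i)|\le\ell/\tau+\tau V_i$ holds throughout. At stopping it gives $|\hat s_i-s_i|\le\epsilon$.

Let $N=\sum_im_i\ge M$. Model $i$ had not stopped one block earlier, so $\epsilon(m_i-1)\le8\ell+V_i/8$. Sum over $i$, and apply Lemmas 1 and 2 with $Z^*=Z$:

$$\epsilon N\le K(8\ell+1)+K\log K+\frac14\sum_{m\le N}(y_m-\mu_{A_m})^2.$$

Each square has conditional mean at most $v/n\le\epsilon$, and $N$ is a bounded stopping time. Hence $\frac34\epsilon\,\mathbb EN\le10K\ell$. Finally, $T=nN$. ∎

### S4 Tools for the Lower Bounds

Put $\rho=\sqrt{1-\sigma^2}$, $c_B=\{3\tanh(B/3)-\tanh B\}/8>0$ and $\kappa=(1-\rho)c_B/4$. Let $X$ be a uniform sign, let $f_a(X)=X$ for all $a\in\mathcal A$, and let votes take values in $\{\pm1\}$.

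**Lemma 3.** Suppose $|\theta_i|\le\kappa$, $\|\psi_i\|_2\le1$ and $\|b_i\|_2\le\kappa$. Define

$$Q_{ij}=\theta_i-\theta_j+\langle\psi_i,b_j\rangle-\langle\psi_j,b_i\rangle,\qquad Z_a(x)=\rho x+Q_a.\tag{5}$$

This law satisfies Assumption 1, and Assumption 2 if $\rho=0$. Moreover, $\mu=Q$, $\bar\sigma\le\sigma$ and $\|Q\|_\infty\le(1-\rho)/2$.

*Proof.* Fix $x,y\in\{\pm1\}^K$. Give model $i$ type $0,1,2$ or $3$ according as $(x_i,y_i)$ is $(1,1)$, $(-1,1)$, $(-1,-1)$ or $(1,-1)$. Shift all types by one uniform element of $\mathbb Z_4$, and assign the shifted types the utilities $B,B/3,-B/3,-B$.

The average Bradley–Terry margin of a type over its successor is $2c_B$. Between equal or opposite types it is zero. The margins are therefore $c_B(x_iy_j-x_jy_i)$.

Grothendieck's inequality, with constant below 2 (Krivine, 1979), states that any matrix of inner products between two families of vectors of norm at most one lies in $2\operatorname{conv}\{xy^\top:x,y\in\{\pm1\}^K\}$. Apply it to $(\psi_i,1)$ and $(b_j,-\theta_j)$ after scaling, and subtract the transpose. This gives $Q\in4\kappa\operatorname{conv}\{xy^\top-yx^\top\}$. So $Q/(1-\rho)$ is the margin matrix of a bounded Bradley–Terry mixture.

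A rater uses this mixture with probability $1-\rho$. Otherwise the rater uses the order $1\succ\dots\succ K$ if $X=1$, and its reverse if $X=-1$. This realizes (5). Finally, $\sigma_a^2=1-\rho^2-Q_a^2$ and $|Q_a|\le4\kappa\le(1-\rho)/2$. ∎

The next lemma applies the van Trees argument (Gill and Levit, 1995) to the posterior, so the direction may depend on the data $\mathcal H$.

**Lemma 4.** Let $\xi$ have independent coordinates with density $\varpi(u)=w^{-1}\cos^2\{\pi u/(2w)\}$ on $[-w,w]$. Suppose the likelihood is proportional to $\prod_t\ell_t(\xi)$, with each $\ell_t$ affine and positive on the closed box. Let a dot denote differentiation along an $\mathcal H$-measurable direction $\dot\xi$. For linear $s(\xi)$ and $\Lambda>0$,

$$\Lambda^2\operatorname{Var}(s\mid\mathcal H)\ge2\Lambda\dot s-\sum_t\dot\ell_t^{\,2}\,\mathbb E[\ell_t^{-2}\mid\mathcal H]-\sum_l\dot\xi_l^{\,2}P_l.$$

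Here $P_l=\mathbb E[-(\log\varpi)''(\xi_l)\mid\mathcal H]$ is nonnegative and has mean $\pi^2/w^2$.

*Proof.* Condition on $\mathcal H$. Let $\Pi$ be the posterior density and $S=\dot\Pi/\Pi$. Both $\Pi$ and its gradient vanish on the boundary. Integration by parts gives $\mathbb E[(s-\mathbb Es)S]=-\dot s$ and $\mathbb ES^2=-\mathbb E\dot S$. The latter is the total of the two sums in the statement. Now expand $\mathbb E\{\Lambda(s-\mathbb Es)+S\}^2\ge0$. The claims about $P_l$ follow from $-(\log\varpi)''(u)=\frac{\pi^2}{2w^2}\sec^2\{\pi u/(2w)\}$. ∎

### S5 Proof of Theorem 3

We bound the Bayes risk under priors on (5). By Lemma 3, the bounds apply to $\mathfrak R_\sigma$, and to $\mathfrak R^B$ when $\rho=0$. Write $\mathfrak R$ for either. Constants depend only on $\sigma,\delta,B$.

**Step 1: unobserved signs.** Suppose $1\le d\le K/9$, and put $k=\lceil2d\rceil\le3d$. Split the models into $k$ classes whose sizes differ by at most one, and let $c(i)$ be the class of $i$. Take $\theta=0$ and $\psi_i=e_{c(i)}\in\mathbb R^k$. Let all coordinates of the $b_i$ be independent and uniform on $\{\pm\kappa/\sqrt k\}$.

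Then $Q_{ij}=b_{j,c(i)}-b_{i,c(j)}$. Reveal both coordinates when the pair is sampled. At most $2M\le Kk/2$ coordinates are revealed, and the others remain independent and uniform given the history.

Since $K/k\ge3$, every class has at least $K/(2k)$ members other than $i$. So every coordinate of $b_i$ enters $s_i$ with a coefficient of magnitude at least $1/(2k)$. If $u_i$ of them are unrevealed, they contribute posterior variance at least $u_i\kappa^2/(4k^3)$. As $\sum_iu_i\ge Kk/2$,

$$\mathfrak R^2\ge\frac{\kappa^2}{8k^2}\ge\frac{\kappa^2}{72d^2}.\tag{6}$$

For part (iii), use $K$ singleton classes instead. Each unsampled pair adds $2\kappa^2/\{K(K-1)^2\}$ to the posterior variances of both its scores. Hence $\mathfrak R^2\ge2\varphi\kappa^2/\{K(K-1)\}$.

**Step 2: a smooth prior.** Suppose $L\ge K^\delta$. Let $F\in[L^{1/4},2L^{1/4})$ be a power of two, and put $q=\lceil4/\delta\rceil$. Since $F^q\ge K$, there are distinct polynomials $p_1,\dots,p_K$ of degree at most $q$ over the field $\mathbb F$ with $F$ elements. Following Alon et al. (1992), define unit vectors by

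$$\psi_i(x,y)=F^{-1}(-1)^{\operatorname{Tr}(y\,p_i(x))},\qquad (x,y)\in\mathbb F^2.$$

Summing over $y$ shows that $\langle\psi_i,\psi_j\rangle=\#\{x:p_i(x)=p_j(x)\}/F\in[0,q/F]$ for $i\ne j$.

Give all coordinates of $(\theta,b)$ the prior in Lemma 4 with $w=\kappa/F$. The conditions of Lemma 3 hold. Let $P_i$ be the term of Lemma 4 for $\theta_i$, and let $\bar P_j$ average these terms over the coordinates of $b_j$. Both have mean at most $C\sqrt L$.

**Step 3: total information.** Let $\mathcal H$ contain the data and the policy's randomization. The likelihood factors are $\ell_t=1+Y_t(\rho X_t+Q_{A_t})$. Define

$$I_{ij}=I_{ji}=\sum_{t:A_t=(i,j)}\mathbb E[\ell_t^{-2}\mid\mathcal H],\qquad I_i=\sum_{j\ne i}I_{ij},\qquad I=\sum_{i<j}I_{ij}.$$

A sign $Y$ with mean $z$ satisfies $\mathbb E(1+Yz)^{-2}=(1-z^2)^{-1}$. Therefore

$$\mathbb EI\le\frac{K\Lambda}2,\qquad\text{where }\Lambda=L\,\mathbb E\frac1{1-(\rho+\|Q\|_\infty)^2}.$$

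Each $Q_{ij}$ is a sum of independent centered terms whose squared bounds total $4w^2$. Hoeffding's lemma gives $\mathbb E\|Q\|_\infty\le Cw\sqrt{\log K}$. Since $\|Q\|_\infty\le(1-\rho)/2$,

$$L\le\Lambda\le\frac L{\sigma^2}\big(1+CL^{-1/4}\sqrt{\log L}\big).\tag{7}$$

Apply Lemma 4 to $s_i$ along $\dot\theta_i=1$. This gives $\Lambda^2\operatorname{Var}(s_i\mid\mathcal H)\ge2\Lambda-I_i-P_i$. Averaging yields $\Lambda^2\mathfrak R^2\ge\Lambda-C\sqrt L$, which proves part (ii).

**Step 4: concealing a change.** Assume the conditions of part (i), and fix $\gamma\in(0,1/2]$. Call model $i$ *busy* if $I_i>4\Lambda$. Call a pair *heavy* if $I_{ij}\ge\Lambda/(2d)$.

For a model $i$ that is not busy, let $S_i$ contain the models $j$ that are not busy and form a heavy pair with $i$. Put $H_i=\sum_{j\in S_i}I_{ij}$. Then

$$|S_i|\le2dH_i/\Lambda\le8d.\tag{8}$$

Use the direction $\dot\theta_i=1$ and $\dot b_j=-\gamma\psi_i$ for $j\in S_i$, with all other components zero. Then $\dot Q_{ij}=1-\gamma\mathbf 1\{j\in S_i\}$, so

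$$\sum_{j\ne i}I_{ij}\dot Q_{ij}^2=I_i-(2\gamma-\gamma^2)H_i\le I_i-\tfrac32\gamma H_i.$$

By (8) and $d\le(K-1)/8$,

$$2\Lambda\dot s_i=2\Lambda-\frac{2\Lambda\gamma|S_i|}{K-1}\ge2\Lambda-\tfrac12\gamma H_i.$$

For $j,l\ne i$, near orthogonality gives $\dot Q_{jl}^2\le2\gamma^2(q/F)^2(\mathbf 1\{j\in S_i\}+\mathbf 1\{l\in S_i\})$. These pairs contribute information at most

$$2\gamma^2(q/F)^2\sum_{j\in S_i}I_j\le64\gamma^2(q/F)^2d\Lambda\le C\gamma^2d\sqrt L.$$

All entries of $\psi_i$ have the same magnitude, so the prior contributes $P_i+\gamma^2\sum_{j\in S_i}\bar P_j$. Lemma 4 now gives

$$\Lambda^2\operatorname{Var}(s_i\mid\mathcal H)\ge2\Lambda-I_i+\gamma H_i-C\gamma^2d\sqrt L-P_i-\gamma^2\sum_{j\in S_i}\bar P_j.\tag{9}$$

For busy $i$, set $S_i=\emptyset$ and $H_i=I_i$. Then (9) still holds, because its right side is negative.

**Step 5: summation.** Every heavy pair is counted in $\sum_iH_i$. At most $M$ other pairs have positive information. Thus

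$$\sum_iH_i\ge I-\frac{M\Lambda}{2d}=I-\frac{K\Lambda}4.$$

Also $j\in S_i$ if and only if $i\in S_j$, so by (8) each $j$ lies in at most $8d$ of these sets. Sum (9) over $i$, using $\sum_iI_i=2I$. The coefficient of $I$ is $\gamma-2<0$, so we may substitute $\mathbb EI\le K\Lambda/2$. Dividing by $K\Lambda$ gives

$$\Lambda\mathfrak R^2\ge1+\frac\gamma4-\frac{C_1\gamma^2d}{\sqrt L}-\frac{C_1}{\sqrt L},$$

where we may take $C_1\ge1$.

Choose $\gamma=\min\{1,\sqrt L/d\}/(8C_1)$. Since $d\le L^{2/3}$, we have $\gamma\ge L^{-1/6}/(8C_1)$. This dominates both $L^{-1/2}$ and the relative error in (7). For large $K$, therefore,

$$\mathfrak R^2\ge\frac{\sigma^2}L\Big(1+\frac\gamma{16}\Big),\qquad\text{so}\qquad\mathfrak R\ge\frac\sigma{\sqrt L}\Big(1+c_1\min\Big\{1,\frac{\sqrt L}d\Big\}\Big).$$

If $d\ge\sqrt L$, this is part (i). Otherwise, average this bound and the square root of (6) with weights $1/(1+c_1)$ and $c_1/(1+c_1)$. ∎

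### S6 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Theorem 1 gives $\sqrt{\mathrm{MSE}}\le\sigma/\sqrt L+27\sqrt h/(\sigma d)$ when $M$ divides $T$. For general $M\le T$, use $\lfloor T/n\rfloor$ blocks of size $n=\lceil T/M\rceil$. This changes $d$ by a bounded factor and discards a fraction $O(1/M)$ of the votes, which affects only the constant in the second term. If $M>T$, use $M=T$.

These bounds and Theorem 3(i) give the displayed rates. Together with Theorem 3(ii), they give sufficiency. For necessity, suppose $M=O(\sqrt{KT})$ along a subsequence. Increasing $M$ cannot raise the risk, so we may assume $d\asymp\sqrt L$ and apply Theorem 3(i). ∎

*Proposition 1.* Draw $\theta$ from the prior in Lemma 4 with $w=1/4$. Given $\theta$, draw independent signs $Z_{ij}$ with means $\theta_i-\theta_j$, and let every vote on $(i,j)$ equal $Z_{ij}$. Each resulting law has $\bar\sigma=0$.

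The likelihood for $\theta$ has one factor $1+Z_{ij}(\theta_i-\theta_j)\ge1/2$ per sampled pair. Put $\tilde s_i=(K-1)^{-1}\sum_j(\theta_i-\theta_j)$, and let $d_i$ count the sampled opponents of $i$. Lemma 4 along $\dot\theta_i=1$ gives

$$\Lambda^2\operatorname{Var}(\tilde s_i\mid\mathcal H)\ge2\Lambda-4d_i-P_i.$$

With $\Lambda=4d+16\pi^2$, the Bayes MSE for $\tilde s$ is at least $1/\Lambda$. Since $\mathbb E(s_i-\tilde s_i)^2\le1/(K-1)$, the triangle inequality finishes the proof. ∎

### S7 Proof of Theorem 4

Take $\rho=0$, $B=1$ and $\epsilon_0=\kappa/34$.

**Adaptive selection.** We may assume $d\le K/9$. Use the prior from Step 1 of Appendix S5, with $d'=\max\{d,1\}$ in place of $d$. Some model $i$ has at least $k/2$ unrevealed coordinates in $b_i$. Given the history and all other coordinates, $s_i$ is a constant plus a weighted sum $S$ of independent signs, with $\mathbb ES^2\ge\kappa^2/(72d'^2)$.

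Since $\mathbb ES^4\le3(\mathbb ES^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(S^2>\mathbb ES^2/16)>0.29$. If $\epsilon\le\kappa/(34d')$, each of the events $S>\epsilon$ and $S<-\epsilon$ has probability above $0.14$. Any interval of length $2\epsilon$ misses one of them, which contradicts coverage $0.9$. Hence $d'>\kappa/(34\epsilon)\ge1$, and so $d>\kappa/(34\epsilon)$.

**Selection in advance.** Put $t=\max\{2\epsilon/\kappa,\sqrt{40/(K-1)}\}$, which is at most $1/2$ for large $K$. Draw a uniform model $i$ and a uniform sign $\vartheta$. For $j\ne i$, draw independent signs $y_j$ with mean $\vartheta t$. Set $Q_{ij}=\kappa y_j$, and give all pairs not involving $i$ margin zero. This is (5) with $\theta=0$, $\psi_j=\mathbf 1\{j=i\}$, $b_i=0$ and $b_j=\kappa y_j$.

Here $s_i=\kappa\bar y$. By Chebyshev's inequality, $\vartheta s_i>\kappa t/2\ge\epsilon$ with probability at least $0.9$. So $\operatorname{sign}\hat s_i=\vartheta$ with probability at least $0.8$. The two laws of the data and $i$, given $\vartheta=\pm1$, must then be at total variation distance at least $0.6$.

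The data depend on $\vartheta$ only through the signs of the chosen opponents of $i$. Their expected number is at most $d$, because the pairs were chosen independently of $i$. The Kullback–Leibler divergence is therefore at most $dt\log\frac{1+t}{1-t}\le4dt^2$. Pinsker's inequality gives $d\ge0.18/t^2$, which is the claimed bound. ∎
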